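# Between-Ride Routing for Drivers with Different Wages and Fuel Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best route for a ride-hailing driver who awaits a request depends on two private numbers, a wage rate and a fuel cost. We ask how many routes from one starting point a platform must offer so that every driver finds an exactly optimal one. We work in the static model of Schneider, Kuan, Roozbehani and Dahleh, including its assumption on waiting locations. For networks with $n$ nodes and treewidth at most $b\ge2$, in which all but at most $k$ roads have a common speed, the worst-case number is
$$2^{\Theta(\log n\,\cdot\,\log b\,\cdot\,\log(k+2))}.$$
With one speed, this is polynomial for bounded treewidth and $n^{\Theta(\log n)}$ in general. Allowing a second speed raises these numbers to $n^{\Theta(\log n)}$ and $n^{\Theta(\log^2n)}$. The lower bound holds on planar networks of degree three whose ride revenues and request rates are almost uniform, except at one waiting location.

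## I. INTRODUCTION

Drivers on a ride-hailing platform share a map, a price schedule and a stream of passengers. However, they value their time differently, and their vehicles cost different amounts to run. Two drivers who drop off passengers at the same corner may therefore need different advice.

Schneider, Kuan, Roozbehani and Dahleh [1] formulated the choice of a route between rides as a dynamic program. One run of their algorithm serves every starting point, for a given wage rate $w$ and fuel cost $f$. In this paper, we let $w$ and $f$ vary. We call a set of routes from one starting point a *menu* if it contains an optimal route for every driver, and we ask how large a menu must be.

We determine the worst case up to a constant factor in the exponent. The exponent is a product of three logarithms: those of the size of the network, its treewidth, and the number of roads that depart from a common speed. The extreme cases are as follows.

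| Drivers and speeds | Fixed treewidth $b\ge2$ | All networks |
|---|---|---|
| Only $w$ varies, any speeds | $n^{\Theta(1)}$ | $n^{\Theta(\log n)}$ |
| $w$ and $f$ vary, one speed | $n^{\Theta(1)}$ | $n^{\Theta(\log n)}$ |
| $w$ and $f$ vary, two or more speeds | $n^{\Theta(\log n)}$ | $n^{\Theta(\log^2 n)}$ |

The second row is the central case. It has two independent parameters, because waiting costs time but no fuel. Its proof uses planarity of the parameter space, and the general upper bound is built on it.

The closest research concerns parametric shortest paths with additive costs. With one parameter, $n^{O(\log n)}$ paths suffice [2]. This is tight [3], [4], even for planar graphs [5]. For treewidth $b$, the bound reported in [5] is $n^{O(b)}$. Chillara, Gajjar and Raja recently obtained the tight bound $n^{O(d\log n)}$ for $d$ parameters; see [6, Sec. 2].

These upper bounds do not apply between rides. A request may arrive on any road, so each road discounts all later profit by its own factor, as in other randomly terminated processes [7]. The best way to travel between two nodes then depends on the value of what follows. The last row of the table shows that the additive bound is in fact false here.

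A second line of research composes affine maps of one variable along paths. Lueker, Megiddo and Ramachandran [8] used envelopes with $n^{O(\log n)}$ pieces to solve linear programs with two variables per inequality in parallel; see also [9]. Combined with Mulmuley's counting of sign patterns [10], their method yields menus of size $n^{O(\log^2n)}$. It does not distinguish one speed from many. To our knowledge, the one-speed bound and the tight dependence on the number of exceptional roads are new.

Section II defines the model. Section III states the theorem and proves the upper bounds. Section IV constructs graphs with many optimal paths, and Section V implements them as road networks.

## II. TECHNICAL MODEL

A network is a directed graph without parallel edges and with a loop at each node. The other edges are *roads*. Every edge $e$ has a request rate $Q_e>0$ and an expected ride revenue $R_e>0$. A road also has a duration $T_e>0$ and a speed $S_e>0$. Degree and treewidth refer to the undirected graph of roads. Logarithms have base two.

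A *driver* is a pair $\theta=(w,f)$ of positive numbers. If reaching the end of road $e$ unmatched is worth $y$, then entering it is worth
$$\phi_e(\theta,y)=g_e(\theta)+\gamma_ey,$$
where
$$\gamma_e=e^{-Q_eT_e},\qquad g_e(\theta)=(1-\gamma_e)\Big(R_e-\frac{w+fS_e}{Q_e}\Big).\tag{1}$$
For a walk $P=e_1\cdots e_r$, we compose in the last argument and write
$$\phi_P=\phi_{e_1}\circ\dots\circ\phi_{e_r}=g_P(\theta)+\gamma_Py.$$
The empty walk gives the identity. Note that $g_P$ is affine in $\theta$, and that $\gamma_P>0$ does not depend on $\theta$.

Waiting at node $i$ until a request arrives is worth $W_i=R_{(i,i)}-w/Q_{(i,i)}$. Ending the shift is worth zero. As in [1], we assume that every road $e=(i,j)$ satisfies
$$R_e-w/Q_e\le\max\{W_i,W_j\}\tag{2}$$
for all drivers.

### A. Routes and Menus

Fix a starting node $s$. A *route* is a walk $P$ from $s$ to some node $j$, followed by waiting or by ending the shift. Its value is $\phi_P(\theta,W_j)$ or $\phi_P(\theta,0)$, respectively. Under (2), some route along a simple path is optimal among all policies [1, Props. 1 and 2].

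**Definition 1.** A *menu* for a set of drivers is a set of routes that contains an optimal route for each of them.

We say that a network has *at most $k$ exceptional roads* if, apart from at most $k$ roads, all roads have the same speed $S$. Roads of speed $S$ are *ordinary*.

## III. RESULTS

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $n$, all $2\le b\le n$, and all $0\le k\le n^2$. Consider networks that satisfy (2) and have at most $n$ nodes, treewidth at most $b$, and at most $k$ exceptional roads.*

1. *Every such network has a menu for all drivers of size at most $n^{C\log b\,\log(k+2)}$.*
2. *For every nonempty open set of drivers, some such network has no menu of size less than $n^{c\log b\,\log(k+2)}$.*
3. *If $f$ is fixed and only $w$ varies, the worst-case minimum menu size lies between $n^{c\log b}$ and $n^{C\log b}$, whatever the value of $k$.*

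*The networks in the lower bounds can be taken planar, of maximum degree three, and with speeds in any prescribed pair $S<S'$. For any $\xi>0$, their values $R_e$ and $Q_e$ can be taken within a factor $1\pm\xi$ of two constants, except on one loop.*

We first decompose all simple paths by a shallow recursion. We then treat ordinary roads, and finally add the exceptional ones.

### A. Decomposing Paths

**Definition 2.** A *family* is a finite set of walks with a common first node and a common last node. A *scheme* of depth $D$ and fan-in $d$ is a finite indexed collection of families, each with a rank in $\{0,\dots,D\}$. Each family of positive rank must be a union of at most $d$ products $\mathcal W_1\mathcal W_2\mathcal W_3$ of families of lower rank. A product consists of all concatenations.

Given a set $Z$ of marked nodes, a *leg* is a simple path, possibly empty, with no marked interior node.

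**Proposition 1.** *For every $Z$, a network with $n$ nodes and treewidth at most $b$ has a scheme with $n^{O(1)}$ families, fan-in $3(b+2)^2$, and depth $O(\log(|Z|+2))$, with two properties. Each family of rank zero consists of all legs from one node to another. For all $i,j$, some family contains every simple path from $i$ to $j$.*

*Proof.* For every node set $U$, there is a set $Y$ of at most $b+1$ nodes whose removal leaves components that each contain at most $|U|/2$ nodes of $U$ [11, Ch. 7]. Group the components by merging the two groups with the fewest nodes of $U$ as long as at least four groups remain. This splits $U\setminus Y$ into sets $U_1,U_2,U_3$, possibly empty, of size at most $|U|/2$. A path that avoids $Y$ meets at most one of them.

We define a family $\mathcal W(i,j,U,\ell)$ that contains every simple path from $i$ to $j$ whose marked interior nodes lie in $U$ and number fewer than $2^\ell$. If $U=\emptyset$ or $\ell=0$, it is the set of legs and has rank zero. Otherwise it has rank $\ell+\lfloor\log|U|\rfloor$ and equals
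$$\bigcup_{u,v,r}\mathcal W(i,u,U,\ell-1)\;\mathcal W(u,v,U_r,\ell)\;\mathcal W(v,j,U,\ell-1),$$
where $u\in Y\cup\{i\}$, $v\in Y\cup\{j\}$ and $r\in\{1,2,3\}$.

We check the containment by induction. For a path with no marked interior node, take $u=i$ and $v=j$. Otherwise let $z$ be a median marked interior node. Let $u$ be the last node of $Y\cup\{i\}$ at or before $z$, and let $v$ be the first node of $Y\cup\{j\}$ at or after $z$. Each outer part has fewer than $2^{\ell-1}$ marked interior nodes. The interior of the middle part avoids $Y$, so its marked nodes lie in one $U_r$.

Start from $U=Z$ and $\ell=\lceil\log(|Z|+1)\rceil$. Only $n^{O(1)}$ sets $U$ occur, and the stated bounds follow. ∎

### B. Roads with a Common Speed

On an ordinary road, (1) depends on the driver only through $x=w+fS$. The value $y$ at the end of a walk is not determined by $x$, so we must cover the whole $(x,y)$-plane.

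**Proposition 2.** *Suppose that each road of a network with $n$ nodes and treewidth at most $b\ge2$ carries a map $\phi_e(x,y)=g_e(x)+\gamma_ey$, where $g_e$ is affine on $\mathbb R$ and $\gamma_e>0$. For all $i,j$ there is a set $\mathcal L_{ij}$ of $n^{O(\log b)}$ walks from $i$ to $j$ with the following property. For every simple path $P$ from $i$ to $j$ and every $(x,y)\in\mathbb R^2$, some $P'\in\mathcal L_{ij}$ has $\phi_{P'}(x,y)\ge\phi_P(x,y)$.*

Composing two envelopes can multiply their numbers of pieces, so we do not induct on the number of pieces. We induct instead on the number of *pairs* of pieces that can be active together. Planarity shows that six-tuples are only a constant factor more numerous than pairs.

*Proof.* A *transfer function* $F(x,y)$ is a maximum of finitely many affine functions, each with a positive coefficient of $y$. Transfer functions are convex and are closed under composition in $y$. The map $\hat F(x,y)=(x,F(x,y))$ is a homeomorphism of the plane that preserves each vertical line and its order.

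A *cell* of $F$ is the nonempty interior of a set on which one of the affine functions attains the maximum. Cells are convex, and their closures form a polygonal subdivision of the plane. A *side* is a one-dimensional intersection of two closed cells. The adjacency graph of the cells is simple and planar, so each of its subgraphs has a vertex of degree at most five. Removing such vertices one at a time assigns each side to an adjacent cell, its *owner*, so that no cell owns more than five sides.

Apply Proposition 1 with all nodes marked, and discard empty families. Each family $\mathcal W$ gives a transfer function $\max_{P\in\mathcal W}\phi_P$ of the same rank. The functions of rank zero are affine, and we count the identity among them.

For transfer functions $G,\Psi,F$, call a cell $\sigma$ of $G$ and a cell $\sigma'$ of $F$ *compatible* if
$$\hat\Psi(\hat G(\sigma))\cap\sigma'\ne\emptyset.$$
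Let $X_r$ be the largest number of compatible pairs, over all $F,G$ of rank at most $r$ and over **all** transfer functions $\Psi$. Then $X_0=1$. Every cell belongs to a compatible pair, so a function of rank at most $r$ has at most $X_r$ cells. We show that
$$X_{r+1}\le10^4d^2X_r,\tag{3}$$
where $d$ is the fan-in. Write $X=X_r$.

*Step 1: From pairs to six-tuples.* Let $F$ and $G$ have rank at most $r+1$. Each is a maximum of at most $d$ compositions of three functions of rank at most $r$.

On a cell $\sigma$, the function $G$ equals a composition of three affine pieces from one such term $G_3\circ G_2\circ G_1$. By strict monotonicity in $y$, each piece attains the maximum in its own factor. Hence $\sigma$, $\hat G_1(\sigma)$ and $\hat G_2\hat G_1(\sigma)$ lie in single cells of $G_1$, $G_2$ and $G_3$. The term and these three cells determine $\sigma$. The same holds for $F$.

Fix one term of $G$ and one term of $F$, in at most $d^2$ ways. Apply
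$$G_1,\ G_2,\ G_3,\ \Psi,\ F_1,\ F_2,\ F_3$$
in this order, and pull the subdivisions of the six functions other than $\Psi$ back to the first plane. A compatible pair yields six cells with a common point. It suffices to bound the number of such six-tuples by $10^4X$.

*Step 2: Few pairs of sides meet.* Take two of the six functions, $H$ and a later one $H'$. The map from the input plane of $H$ to that of $H'$ is $\hat\Psi'\circ\hat H$ for some transfer function $\Psi'$. We view both subdivisions in the latter plane. Each side is then vertical or is the graph of a continuous function on an interval.

Suppose that a side of $H$ and a side of $H'$, not both vertical, meet at a point $p$ in the relative interior of both. If exactly one is vertical, their owners overlap near $p$, and still overlap after any small vertical shift. If neither is vertical, each owner meets the vertical line through $p$ in an open interval with endpoint $p$. They then overlap after every small upward shift of the first owner, or after every small downward shift.

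There are finitely many pairs of sides. So for one small $\varepsilon>0$, the owners of every such pair are compatible for $\Psi'+\varepsilon$ or for $\Psi'-\varepsilon$. Both are transfer functions. There are therefore at most $2\cdot25X=50X$ such pairs of sides.

*Step 3: Two sides meet in at most two points or one arc.* Suppose that the sides lie on lines $y=\lambda(x)$ and $y=\lambda'(x)$ in their own input planes. They meet where
$$\Psi'\big(x,H(x,\lambda(x))\big)-\lambda'(x)=0.$$
The left-hand side is convex in $x$. On the common interval of the sides, its zero set is an interval or has at most two points. If a side is vertical, the claim is immediate.

*Step 4: Counting regions.* The six subdivisions have at most $30X$ sides in total. Place a vertex at each of their at most $60X$ endpoints. For each pair from Step 2, also place vertices at the isolated points or endpoints of its intersection. This adds at most $15\cdot50X\cdot2=1500X$ vertices.

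Cut all sides at these vertices. A vertex lies in the relative interior of at most six sides, so at most $30X+6\cdot1560X=9390X$ arcs result. Any two arcs coincide or have disjoint interiors. With a vertex at infinity they form a graph on the sphere, which has at most $9390X+1\le10^4X$ faces.

Each face lies in exactly one six-tuple of cells, and each six-tuple with a common point contains a face. This proves (3).

The scheme has depth $O(\log n)$ and $d=O(b^2)$. Hence each of its functions has $b^{O(\log n)}=n^{O(\log b)}$ cells. Take a family that contains all simple paths from $i$ to $j$, and keep one maximizing walk for each cell. The closed cells cover the plane, so these walks form the required set. ∎

If $f$ is fixed, every road has the form in Proposition 2 with $x=w$. The walks in the sets $\mathcal L_{sj}$, each with both endings, form a menu. This proves the upper bound in part 3 of Theorem 1.

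### C. Exceptional Roads

We now compose envelopes as in [8] and count sign patterns as in [10]. Proposition 2 allows us to do this in only $O(\log(k+2))$ rounds.

**Proposition 3.** *A network as in Theorem 1 has a menu for all drivers of size $n^{O(\log b\,\log(k+2))}$.*

*Proof.* Obtain the sets $\mathcal L_{ij}$ from Proposition 2 applied to the ordinary roads. Apply Proposition 1 to the whole network, marking the endpoints of the exceptional roads. This scheme has depth $D=O(\log(k+2))$ and fan-in $d=O(b^2)$.

A leg either is a single road or uses only ordinary roads. Replace each family of legs from $i$ to $j$ by $\mathcal L_{ij}$, together with the road $(i,j)$ if it exists. Rebuild the higher families by the same unions of products. By monotonicity, no envelope $\max_{P\in\mathcal W}\phi_P(\theta,y)$ decreases.

For a fixed driver $\theta$, we select from each family a list that has the same envelope as a function of $y$. At rank zero, the list is the whole family. At a higher rank, the *candidates* are the concatenations of entries from the lower lists in its defining products. We keep one candidate for each linear piece of their envelope, choosing between identical lines by a fixed order.

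A composition of three increasing piecewise linear functions with at most $M$ pieces each has at most $3M$ pieces. A maximum of convex functions uses only lines that occur in those functions. So each rank multiplies the list size by at most $3d$. Since $D=O(\log n)$, all lists and candidate sets have size $n^{O(\log b)}$.

Next we count how many collections of lists arise as $\theta$ varies. Fix all lists below a given rank, which fixes the candidates at that rank. The line of a candidate $P$ is a piece of the envelope exactly when two conditions hold:

- No candidate with the same slope has a larger intercept.
- For all candidates $P_1,P_2$ with $\gamma_{P_1}<\gamma_P<\gamma_{P_2}$,
$$\frac{g_{P_1}(\theta)-g_P(\theta)}{\gamma_P-\gamma_{P_1}}<\frac{g_P(\theta)-g_{P_2}(\theta)}{\gamma_{P_2}-\gamma_P}.$$

The slopes do not depend on $\theta$. Therefore all lists of this rank are determined by the signs of $N=n^{O(\log b)}$ affine functions of $\theta\in\mathbb R^2$. These functions have $O(N^2)$ sign patterns, zeros included.

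Over all ranks, at most $n^{O(D\log b)}$ collections of lists arise. Take every listed walk that starts at $s$, with both endings. For each driver, one of these routes is at least as good as the best route along a simple path, so it is optimal. ∎

## IV. CONSTRUCTING MANY OPTIMAL PATHS

In this section the edge data are arbitrary real numbers. Section V converts them into revenues, rates and speeds.

**Definition 3.** A *gadget* is a plane acyclic digraph of maximum degree three with one source and one sink, both of degree one and on the outer face. Its paths are understood to run from source to sink. A set of reals is *spaced* if any two of its members differ by more than two.

The construction has two stages. The first gives an additive gadget whose optimal paths are tangent lines of a parabola. The second uses these lines as discount factors.

### A. Tangents to a Parabola

The next proof adapts the recursion of Carstensen [3] and of Mulmuley and Shah [4], and it removes crossings as Gajjar and Radhakrishnan do [5]. We give it in full because we need exact tangency and small treewidth. Weights are summed along paths.

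**Proposition 4.** *For integers $2\le b\le m$, there is a gadget $\Gamma$ with $m^{O(1)}$ nodes and treewidth at most $b$, with edge weights $\alpha,\beta$ and a spaced set $A_\Gamma$ of size $m^{\Omega(\log b)}$, such that*
$$\max_P\,(2\alpha_Px-\beta_P)=2ax-a^2\qquad(a\in A_\Gamma,\ |x-a|\le1).\tag{4}$$

*Proof.* If $b$ is below an absolute constant, glue a binary tree with $m$ leaves to its mirror image along the leaves, and add a pendant source and sink. This gadget has treewidth two. Give its paths the weights $(a,a^2)$ for $a=3,6,\dots,3m$.

For larger $b$, fix an integer $B\ge2$. We define graphs $K_j$ whose inputs and outputs are each numbered $0,\dots,B-1$. The graph $K_0$ consists of $B$ isolated nodes, each serving as both input and output.

The graph $K_{j+1}$ has three stages. The first and third are copies of $K_j$. The second consists of two copies, one above the other, with terminals numbered $0,\dots,2B-1$. Consecutive stages are joined by a *link*, which has an edge from every output of one stage to every input of the next.

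Each node $v$ will have a cost $\beta_v-2\alpha_vx$. A link edge from $i$ to $i'$ will cost $\kappa(i'-i)^2$, where $\kappa>0$ depends only on the link. The *energy* $E_P(x)$ of a path is $x^2$ plus its cost.

We claim that $K_j$ admits such costs, node weights $\psi$, a spaced set $A$ of size $B^j$, and paths $P_{a,i}$ from input $i$ to output $i$, with two properties for all $a\in A$ and all $i$:

- (a) If $|x-a|\le1$, then $P_{a,i}$ is the unique path of least energy from input $i$ to the outputs, and its energy is $(x-a)^2$.
- (b) $\psi(P_{a,i})=ia+\chi(a)$, where $\chi(a)$ does not depend on $i$.

For $j=0$, take $A=\{0\}$ and zero weights. Now assume the claim for $j$. By (a), the path $P_{a,i}$ has total $\alpha$-weight $a$. On the upper copy of the second stage, replace $\psi$ by $\psi+B\alpha$. Then (a) and (b) hold in all three stages, each with its own numbering and with the same $\chi$.

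Let a path cross the stages along $P_1,P_2,P_3$, entering them at inputs $i_1,i_2,i_3$. Let $r_1,r_2$ be its displacements $i'-i$ in the two links. Put $H_l=i_lx-\psi(P_l)$. For a small $\eta>0$, define
$$\tilde E=\tfrac13\big(E_{P_1}+E_{P_2}+E_{P_3}\big)+\eta\,(H_1-2H_2+H_3)+\tfrac{\eta^2}2\,(r_1^2+r_2^2).$$
This is an energy of the permitted form.

Let $x=a+u$ with $a\in A$ and $|u|\le1$. Call the path *regular* if $P_l=P_{a,i_l}$ for $l=1,2,3$. For a regular path, $H_l=i_lu-\chi(a)$ and $i_1-2i_2+i_3=r_2-r_1$. Hence
$$\tilde E=\tfrac12(u-\eta r_1)^2+\tfrac12(u+\eta r_2)^2.\tag{5}$$
By the uniqueness in (a) and compactness, every other path has $\tilde E\ge\Delta-O(\eta)$, where $\Delta>0$ is independent of $\eta$, $a$ and $u$.

Take $r\in\{1,\dots,B\}$ and $|u-\eta r|\le\eta/3$. If $\eta$ is small, the unique minimizer from input $i$ is the regular path with $r_1=r$ and $r_2=-r$. It ends at output $i$ and has energy $(u-\eta r)^2$.

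Substitute $\eta x/3$ for $x$ and multiply the energy by $9/\eta^2$. Then (a) holds for the $B^{j+1}$ numbers $a'=3a/\eta+3r$, which are spaced for small $\eta$. For (b), use the sum of node weights
$$\psi'=\tfrac3\eta\,\psi(P_1)+\tfrac32\,(i_2^2-i_1^2).$$
On the minimizer it equals $ia'+3\chi(a)/\eta+3r^2/2$. This proves the claim.

To remove crossings, draw each link with straight segments between two vertical lines at distance one, with terminal $i$ at height $i$. Make every crossing a node. A piece with slope $r$ and horizontal extent $\lambda$ costs $\kappa\lambda r^2$. By Jensen's inequality, any path through the link from $i$ to $i'$ costs at least $\kappa(i'-i)^2$, and the straight path attains this. Minimum energies are therefore unchanged.

Each link now has $O(B^4)$ nodes. For a tree decomposition of $K_{j+1}$, use a root bag containing its two links and the terminals of its four copies, and attach the root bags of those copies. All bags have size $O(B^4)$.

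Attach a source to input $0$ and a sink to output $0$, and delete everything that lies on no path between them. Each node has degree $O(B)$, with incoming edges on its left and outgoing edges on its right. Replace each internal node by a binary in-tree, an edge carrying its cost, and a binary out-tree.

The result is a gadget with $O(4^jB^5)$ nodes and treewidth $O(B^5)$, and (a) gives (4). Take $j=\lceil\log m\rceil$, and let $B$ be a sufficiently small constant multiple of $b^{1/5}$, rounded down. ∎

### B. Multiplying the Number of Paths

Fix $\Gamma$ from Proposition 4 and put $L=|A_\Gamma|$. Let $\Gamma_0$ be a single edge, which we call *special*. Let $\Gamma_{q+1}$ be the series connection of $\Gamma_q$, $\Gamma$ and $\Gamma_q$. Then $\Gamma_q$ is a gadget of treewidth at most $b$, with $2^q$ special edges and $2^q-1$ copies of $\Gamma$.

**Definition 4.** An *$\varepsilon$-labeling* gives each edge of a gadget a map
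$$\phi_e(t,y)=\gamma_ey+p_{e0}+p_{e1}t+p_{e2}t^2,\qquad|\gamma_e-1|\le\varepsilon,$$
where $p_{e2}<0$ on special edges and $p_{e2}=0$ on all others. Its *envelope* is $F=\max_P\phi_P$. It *separates* a set $A$ if no path maximizes $\phi_P(t,0)$ at two different points $t\in A$.

**Proposition 5.** *For all $q\ge0$ and $0<\varepsilon<1/2$, there are an $\varepsilon$-labeling of $\Gamma_q$ and a spaced set $A$ of size $L^q$ such that*
$$\big|F(a+u,y)-(y-u^2)\big|\le\varepsilon\qquad(a\in A,\ |u|\le1,\ |y|\le1).\tag{6}$$
*This labeling separates $A$.*

*Proof.* For $q=0$, take the map $y-t^2$ and $A=\{0\}$.

For the inductive step, let $\delta>0$ be small. All implied constants below depend only on $\Gamma$, its weights and $A_\Gamma$. Give each edge of the middle copy of $\Gamma$ the map $y\mapsto\exp(4\delta\alpha_e)\,y-2\delta^2\beta_e$. For $y=O(\delta)$, its envelope is
$$\Phi(y)=y+\max_P\big(4\delta\alpha_Py-2\delta^2\beta_P\big)+O(\delta^3).\tag{7}$$

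Take $F$ and $A$ for $\Gamma_q$ with error $\delta^3$. On the two copies of $\Gamma_q$, shift $t$ by $\pm1/2$ and add $1/4$ to the first edge, so that the envelope of $\Gamma_{q+1}$ is
$$\tilde F(t,y)=\tfrac14+F\Big(t+\tfrac12,\ \Phi\big(\tfrac14+F(t-\tfrac12,y)\big)\Big).$$

Let $t=a+\delta x$ and $y=2\delta^2v$, where $a\in A$, $|v|\le1$, and $|x-a^*|\le1$ for some $a^*\in A_\Gamma$. By (6), the argument of $\Phi$ is
$$y_1=2\delta^2v+\delta x-\delta^2x^2+O(\delta^3).$$
By (7) and (4),
$$\Phi(y_1)=y_1+2\delta^2\big(2a^*x-(a^*)^2\big)+O(\delta^3).$$
By (6) again, the outer copy adds $-\delta x-\delta^2x^2+O(\delta^3)$. The terms of order $\delta$ cancel, leaving
$$\tilde F(t,y)=2\delta^2\big(v-(x-a^*)^2\big)+O(\delta^3).$$

Replace each edge map $\phi_e(t,y)$ by $\phi_e(\delta t,2\delta^2y)/(2\delta^2)$. This rescales the envelope in the same way, and it preserves $\gamma_e$ and the sign of $p_{e2}$. The new envelope satisfies (6) with error $O(\delta)$ on the set of numbers $a/\delta+a^*$. For small $\delta$, this set is spaced and has $L^{q+1}$ members. Also, every $\gamma_e$ is $1+O(\delta)$. Choosing $\delta$ small completes the induction.

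Finally, each $\phi_P(t,0)$ is concave in $t$. If $P$ were maximal at two points $a<a'$ of $A$, it would be at least $-\varepsilon$ at both, and hence at $a+1$. But (6) gives $F(a+1,0)\le-1+\varepsilon<-\varepsilon$. ∎

The gadget $\Gamma$ itself, with no special edges and the maps $y+2\alpha_et-\beta_e$, separates $A_\Gamma$. Indeed, (4) forces $\alpha_P=a$ for any path that is maximal at $a$.

## V. IMPLEMENTATION AS A ROAD NETWORK

We place drivers along a short parabolic arc. The combination $w+fS$ represents $t$, and the fuel cost represents $t^2$. Only roads with a different speed respond to $f$ separately, so only special edges need them.

**Proposition 6.** *Suppose that a gadget has $\nu$ nodes, treewidth at most $b\ge2$, and $k$ special edges. Suppose that for every small $\varepsilon>0$ it has an $\varepsilon$-labeling that separates a set of size $M$. Fix speeds $S<S'$, a tolerance $0<\xi<1/2$, and a neighborhood of a driver $(w_0,f_0)$.*

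*Then there is a planar network satisfying (2), with $O(\nu^2)$ nodes, maximum degree three and treewidth at most $b$, in which every menu for the neighborhood has at least $M$ routes. Exactly $k$ roads have speed $S'$, and the rest have speed $S$. Except on one loop, $R_e$ and $Q_e$ are within a factor $1\pm\xi$ of two constants. If $k=0$, the drivers with $f=f_0$ already require $M$ routes.*

*Proof.* Subdivide edges so that the nodes lie in layers $0,\dots,\Lambda$ and every edge joins consecutive layers. One part of each subdivided edge keeps its map, and the other parts receive the identity. Let the source be $s$ and the sink be $h$.

Put $x=w+fS$, $x_0=w_0+f_0S$ and $\rho=2^{-1/\Lambda}$. Fix $R>w_0+f_0S'$, and define
$$\pi_\Lambda(x)=4R,\qquad\pi_l(x)=(1-\rho)(R-x)+\rho\,\pi_{l+1}(x).$$
We choose $\varepsilon$, then a labeling and its set $A$, then $\zeta>0$, and then $\tau>0$. Each of the three numbers is taken sufficiently small in turn.

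*Roads.* For an edge from layer $l$ to layer $l+1$, set $\bar\gamma_e=\rho\gamma_e$ and
$$\bar g_e=\pi_l(x)-\bar\gamma_e\pi_{l+1}(x)+\tau\rho^{-l}\Big(p_{e0}+p_{e1}\frac{x-x_0}\zeta+p_{e2}\frac{f-f_0}\zeta\Big).$$
Then $\bar\gamma_e$ is as close to $\rho<1$ as we wish. Likewise, the coefficients of $\bar g_e$, as an affine function of $(x,f)$, are as close as we wish to those of $(1-\rho)(R-x)$. We can therefore write
$$\bar g_e=(1-\bar\gamma_e)\Big(R_e-\frac{x+f(S_e-S)}{Q_e}\Big)$$
with $(R_e,Q_e,S_e)$ close to $(R,1,S)$. With $T_e=-\ln(\bar\gamma_e)/Q_e$, this is exactly (1).

The coefficient of $f$ shows that $S<S_e<S'$ on special edges and that $S_e=S$ on the others. Split each special road into a first part of speed $S'$ and duration $T'$, and a second part of speed $S$ and duration $T_e-T'$. Both parts keep $R_e$ and $Q_e$. Their composition equals the original map when
$$(1-e^{-Q_eT'})(S'-S)=(1-\bar\gamma_e)(S_e-S),$$
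and this equation has a solution with $0<T'<T_e$.

*Loops.* Give each loop other than the one at $h$ revenue $(1+\xi)R$ and rate $1+\xi$. Then (2) holds at the tail of every road, for all $w>0$. Give the loop at $h$ revenue $4R$ and a large rate $Q^*$, chosen last.

*Drivers.* For $t\in A$, let $\theta(t)$ be the driver with
$$x=x_0+\zeta t,\qquad f=f_0+\zeta t^2.$$
If $k=0$, use $f=f_0$ instead, which changes no $\bar g_e$. For small $\zeta$, these drivers lie in the given neighborhood.

For these drivers, every road has a positive term $g_e$ in (1), by the choice of $R$. Every path to $h$ has total discount factor at least $0.45$, and $W_h\ge3.9R$. Thus, from any other node, driving to $h$ and waiting is worth more than $1.7R$. This beats both waiting at that node and ending the shift. Every optimal route therefore drives to $h$ and waits.

Write $\bar\phi_e=\bar g_e+\bar\gamma_ey$. By construction,
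$$\bar\phi_e\big(\theta(t),\ \pi_{l+1}(x)+\tau\rho^{-l-1}y\big)=\pi_l(x)+\tau\rho^{-l}\phi_e(t,y).$$
Composing along a path $P$ from $s$ to $h$ shows that its route is worth
$$\pi_0(x)+\tau\,\phi_P\Big(t,\ -\frac{w}{2\tau Q^*}\Big).$$
There are finitely many paths and finitely many $t\in A$. Hence, for large $Q^*$, every optimal route for $\theta(t)$ also maximizes $\phi_P(t,0)$. The labeling separates $A$, so no route is optimal for two of these $M$ drivers.

The road graph is a subdivision of the gadget. It therefore has the stated planarity, degree and treewidth. ∎

### A. Proof of Theorem 1

The upper bounds were proved in Section III. For the lower bounds, let $m=\lfloor n^{c_0}\rfloor$ for a small absolute constant $c_0>0$. Apply Proposition 4 with treewidth $\min\{b,m\}$. Since $b\le n$, it gives $L=n^{\Omega(\log b)}$.

Applying Proposition 6 to $\Gamma$ gives a network with one speed that needs $L$ routes at a fixed fuel cost. This proves the lower bound in part 3, and also part 2 for $k\le1$.

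For $k\ge2$, put $q=\lfloor\log\min\{k,m\}\rfloor$. Since $k\le n^2$, we have $q=\Omega(\log(k+2))$. Propositions 5 and 6 give a network with $2^q\le k$ exceptional roads that needs
$$L^q=n^{\Omega(\log b\,\log(k+2))}$$
routes. In both cases the network has $m^{O(1)}$ nodes, which is at most $n$ when $c_0$ is small. ∎

## VI. CONCLUSION

We determined how many routes a population of between-ride drivers can require, up to a constant factor in the exponent. With one speed, varying both wage and fuel cost has the same worst-case order of growth as varying the wage alone. Allowing $k$ roads at other speeds multiplies the exponent by $\Theta(\log(k+2))$, and one additional speed suffices for this effect.

The constant in the exponent remains open. The lower bounds also concern exact optimality and rely on very small differences in profit, so they do not show that real cities need large menus. It would be useful to bound menu size when revenues are randomly perturbed, and to measure it on observed prices and request rates.

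## REFERENCES

[1] I. Schneider, J. J. J. Kuan, M. Roozbehani and M. Dahleh, "Between-ride routing for private transportation services," arXiv:1810.10513, 2018.

[2] D. Gusfield, *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, University of California, Berkeley, 1980.

[3] P. J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983.

[4] K. Mulmuley and P. Shah, "A lower bound for the shortest path problem," *Journal of Computer and System Sciences*, vol. 63, 2001.

[5] K. Gajjar and J. Radhakrishnan, "Parametric shortest paths in planar graphs," *Proc. FOCS*, 2019; arXiv:1811.05115.

[6] C. Michini and Y. Wang, "Polyhedral structures for parametric linear programs," arXiv:2612.23316, 2026.

[7] J. Andrews and A. Vladimirsky, "Deterministic control of randomly-terminated processes," arXiv:1310.7161, 2013.

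[8] G. S. Lueker, N. Megiddo and V. Ramachandran, "Linear programming with two variables per inequality in poly-log time," *SIAM Journal on Computing*, vol. 19, 1990.

[9] K. Gajjar, G. Varma, P. Chatterjee and J. Radhakrishnan, "Generalized parametric path problems," *Proc. UAI*, 2021.

[10] K. Mulmuley, "Lower bounds in a parallel model without bit operations," *SIAM Journal on Computing*, vol. 28, 1999.

[11] M. Cygan et al., *Parameterized Algorithms*, Springer, 2015.
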